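# Scan Clustering Without Separation: The Cost of False Discovery Control for Convex Clusters

Claude

*Autonomous unpublished manuscript*

We determine how much signal is needed to locate the clusters of a Poisson process while controlling the falsely reported fraction of area. No separation between clusters is assumed. Control must hold for every intensity on the unit cube in $\mathbb R^d$ with at most $K$ convex clusters of elongation at most $A$. Power is required when there are at most $k\le K$ clusters, occupying a fixed fraction of the cube, on which the intensity rises from $n$ to $n(1+\delta)$, $\delta\le1$. Both goals can be met when $n\delta^2$ exceeds a constant multiple of
$$k+\min\{K,\sqrt{KA^{d-1}}\}.$$
For $A$ above a constant this order is also necessary, apart from a factor of at most $\log K$ for extremely elongated clusters in the plane. Thus guarding against $K$ clusters costs $\sqrt K$ if they have bounded elongation, and essentially $K$ if $d\ge2$ and their shape is unrestricted.

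## 1 Introduction

A map of disease clusters or galaxy concentrations makes two assertions. The first is that the marked region contains an excess of events. The second is that the rate is elevated throughout most of that region. Smoothing is well suited to the first and can obscure the second, because one broad cluster looks much like many small ones with background between them. Controlling the false discovery proportion (Benjamini and Hochberg 1995) by area requires the second assertion.

Perone Pacifico, Genovese, Verdinelli and Wasserman (2004a) developed such control for random fields. Their second paper (2004b), which we call the scan paper, treats point processes. It removes smoothing bias by eroding the rejection region, and it proves validity when the gaps between clusters are wide enough to hold the kernel. Closer clusters may be blended, and the guarantee is then lost. This leaves a basic question: when clusters may be arbitrarily close, can the false area be controlled, and at what cost?

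The optimality theory of scan statistics (Walther 2010; Arias-Castro, Candès and Durand 2011) concerns the first assertion. Other approaches allow a spatial tolerance (Chevalier et al. 2021) or bound the active fraction of a set of voxels (Goeman et al. 2023). Brennan, Korlakai Vinayak and Jamieson (2020) show, without spatial structure, that counting weak effects is harder than detecting them.

The closest lower and upper bounds come from two other subjects. Honest confidence balls pay for the square root of the dimension of the model over which they are valid (Li 1989; Robins and van der Vaart 2006). Similarly, testing a histogram with $K$ unknown cells takes about $\sqrt K$ observations on the line (Diakonikolas, Kane and Nikishkin 2015). The same holds, up to logarithms, for axis-parallel cells in any fixed dimension (Diakonikolas, Kane and Peebles 2019).

We answer the question for convex clusters, and find that the square-root law breaks down as the clusters become elongated. Two geometric facts drive the result. First, a stack of disjoint thin layers can tilt so unpredictably that it is about as hard to detect as to estimate. Second, all packings of $K$ convex sets can be approximated to a fixed accuracy by $e^{O(K)}$ sets, whereas counting the sets one at a time gives $e^{O(K\log K)}$. The second fact also yields a confidence envelope whose power does not depend on the clusters being flat.

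## 2 The Model and the Threshold

Let $S=(0,1)^d$, and let $\lambda$ be Lebesgue measure. The *elongation* of a convex set is its diameter divided by the diameter of its largest inscribed ball. For $A\in[1,\infty]$, let $\mathcal C(K,A)$ consist of all unions of at most $K$ disjoint open convex subsets of $S$ with elongation at most $A$. These subsets are the *clusters*. Their sizes and mutual distances are unrestricted.

We observe a Poisson process $N$ on $S$ with integrable intensity $\nu$, and write $\nu(F)=\int_F\nu$. We say $\nu\in\mathcal V(K,A)$ if, for some background level $\nu_0>0$ and some $S_1\in\mathcal C(K,A)$,
$$\nu>\nu_0\ \text{ on }S_1,\qquad \nu=\nu_0\ \text{ on }S_0=S\setminus S_1 .$$

A procedure, possibly randomized, reports a set $B\subset S$. Its false discovery proportion and its power are
$$\Gamma(B)=\frac{\lambda(B\cap S_0)}{\lambda(B)},\qquad \mathbb E\,\frac{\lambda(B\cap S_1)}{\lambda(S_1)},$$
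with $0/0=0$. It is *valid* over a class of intensities if $\mathbb P(\Gamma(B)>\gamma)\le\alpha$ throughout the class. Power $\alpha$ is trivial: report $S$ with probability $\alpha$.

Fix $\alpha,\beta\in(0,1)$ and $\gamma,v\in(0,1/2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these numbers and $d$, and may change from line to line. For $n>0$ and $0<\delta\le1$, the *flat alternatives* are
$$\nu=n(1+\delta1_D),\qquad D\in\mathcal C(k,A),\qquad v\le\lambda(D)\le1-v. \tag{1}$$
Define
$$\Psi=\min\{K,\sqrt{KA^{d-1}}\},\qquad
\Psi_*=\begin{cases}\Psi& d\ne2,\\ \min\{\Psi,\,K/\log(2K)\}& d=2,\end{cases}$$
where $A^0=1$.

**Theorem 1** *There are constants $c,C,A_0$ such that the following hold for all $1\le k\le K$.*

*(a) For every $A$ there is a procedure, valid over $\mathcal V(K,A)$ and depending on neither $n$ nor $\delta$, whose power is at least $1-\beta$ at every alternative (1) with $n\delta^2\ge C(k+\Psi)$.*

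*(b) Let $A\ge A_0$ and $n\delta^2\le c(k+\Psi_*)$. Every procedure valid over $\mathcal V(K,A)$ has power at most $\alpha+\beta$ at some alternative (1). If $n\delta^2\le c\Psi_*$, this bound holds whenever $D$ is a single cube. Both statements remain true if validity is required only for $\nu_0=n$.*

The two parts are proved in Sections 4 and 5. They match up to constants when $d\neq2$, and also when $d=2$ and $A\le K/\log^2(2K)$.

**Remark 1.** The term $k$ pays for finding the clusters. The term $\Psi$ pays for showing that the region found is not mostly background. The lower bound $\Psi_*$ applies even to a procedure designed for one particular cube. Letting $K\to\infty$ shows that convexity alone permits only trivial power at that cube. □

## 3 A Confidence Envelope for Convex Clusters

We begin with the counting result, which is proved in Section 7.1.

**Theorem 2** *Let $\eta\in(0,1]$, let $r\ge1$ be an integer, and let $0<w\le1/r$. There is a family $\mathcal U(r,w)$ of relatively closed subsets of $S$, each of volume at most $4rw$, such that*
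$$\log|\mathcal U(r,w)|\le C(d,\eta)\,r\log\frac{e}{rw},$$
*with the following property. If $W$ is a union of at most $r$ disjoint open convex subsets of $S$ with volumes in $[w,2w)$, then some $U\in\mathcal U(r,w)$ satisfies $W\subset U$ and $\lambda(U)\le(1+\eta)\lambda(W)$.*

Any convex set of volume at least $w$ can be cut by parallel hyperplanes into pieces with volumes in $[w,2w)$. Given $D\in\mathcal C(k,\infty)$, do this with $w=\eta/k$ and discard the smaller clusters. It follows that $\mathcal D_k=\mathcal U(\lfloor k/\eta\rfloor,\eta/k)$ satisfies
$$\log|\mathcal D_k|\le C(d,\eta)k,\qquad \min_{U\in\mathcal D_k}\lambda(U\triangle D)\le2\eta. \tag{2}$$

Small clusters cannot simply be discarded in a test, since they may contain many points. We handle them by trimming. Given $b\ge K$, put $w_i=2^{-i}/K$, and let $I$ be the least integer with $2^I\ge(b/K)^2$. Set
$$\mathcal U=\{U_0\cup\dots\cup U_I:\ U_i\in\mathcal U(K,w_i)\}.$$
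The *trimmed count* $N^-(F)$ is the minimum of $N(F\setminus R)$ over unions $R$ of at most $K$ disjoint open convex subsets of $S$, each of volume less than $w_I$. It is measurable, because it suffices to use polytopes with rational vertices. It cannot decrease when points are added to $N$.

**Lemma 1** *(i) For each $S_1\in\mathcal C(K,\infty)$ there is a nonrandom $U^*\in\mathcal U$ such that $\lambda(U^*\setminus S_1)\le\eta$ and*
$$N^-(F\setminus U^*)\le N\big((F\cap S_0)\setminus U^*\big)\quad\text{for every }F.$$
*(ii) If $N$ has any intensity $\nu\le b$, and $F$ is fixed, then with probability at least $1-\epsilon$,*
$$N^-(F\setminus U)\ge\nu(F\setminus U)-C(d,\eta,\epsilon)\sqrt{bK}\quad\text{for all }U\in\mathcal U .$$

The proof is in Section 7.2. We now invert tests of candidate null sets, following the idea of Perone Pacifico et al. (2004a).

**Theorem 3** *Suppose that $\nu_0=n$ is known. There is a procedure, valid over the members of $\mathcal V(K,\infty)$ with this background, whose power is at least $1-\beta$ at every such member for which $\lambda(S_1)\ge v$ and $\nu\ge n(1+\delta)$ on $S_1$, where $\delta\le1$ and $n\delta^2\ge CK$.*

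Proof: If $K>2n$, report nothing. Otherwise take $b=2n$, $\eta=v\min(\gamma/8,\beta/12)$ and $\alpha'=\min(\alpha,\beta/4)$. Accept $U\in\mathcal U$ when
$$N^-(S\setminus U)\le n\lambda(S\setminus U)+\sqrt{n/\alpha'}.$$
Define
$$V(B)=\eta+\max_{U\text{ accepted}}\lambda(B\setminus U),$$
with $V=1$ if nothing is accepted. By Lemma 1(i) and Chebyshev's inequality, $U^*$ is accepted with probability at least $1-\alpha'$. On that event,
$$\lambda(B\cap S_0)\le V(B)\quad\text{for all }B. \tag{3}$$
Report a largest $B\in\mathcal D_K$ with $V(B)\le4\eta$ and $\lambda(B)\ge v/2$, or nothing if there is none. On (3) we have $\Gamma(B)\le8\eta/v\le\gamma$, which proves validity.

For the power, thin $N$ to intensity $n(1+\delta1_{S_1})$ and apply Lemma 1(ii) to the thinned process. With probability at least $1-\beta/4$, every accepted $U$ satisfies $n\delta\,\lambda(S_1\setminus U)\le C\sqrt{nK}$. Hence $\lambda(S_1\setminus U)\le\eta$ if $n\delta^2/K$ is large enough. The approximation to $S_1$ given by (2) is then eligible to be reported. On (3), the reported set therefore satisfies
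$$\lambda(B\cap S_1)\ge\lambda(S_1)-6\eta\ge(1-\beta/2)\lambda(S_1).$$
The two exceptional events have total probability at most $\beta/2$. ■

**Remark 2.** By Theorem 1(b) with $k=K$, the order $K$ in Theorem 3 is optimal in every dimension. The bound (3) is simultaneous, so it also covers regions chosen after looking at the data. □

## 4 Power and Adaptation

We now prove Theorem 1(a), where the background is unknown. Split the points at random into two independent processes $N'$ and $N''$. Halving the intensity only changes constants, so we write $\nu$ for the intensity of each. The first process proposes a region and the second checks it. This division, and the quadratic statistic below, follow the approach of Robins and van der Vaart (2006).

**The proposal.** Take $\mathcal D_k$ from (2), with a small $\eta\le v/4$ to be fixed later. Among its members with volume in $[v/2,1-v/2]$, let $\widehat D$ maximize
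$$\frac{N'(U)-\lambda(U)N'(S)}{\sqrt{\lambda(U)(1-\lambda(U))}}. \tag{4}$$
Put
$$b_1=\frac{N'(\widehat D)}{\lambda(\widehat D)},\qquad b_0=\frac{N'(\widehat D^c)}{\lambda(\widehat D^c)},\qquad \Delta=b_1-b_0,\qquad \omega=\frac{\gamma v}2 .$$
Note that $\Delta\le b_1$. Also, $\Gamma(\widehat D)>\gamma$ implies $\lambda(\widehat D\cap S_0)>\omega$.

**Lemma 2** *If $A^{d-1}<\infty$, then $S$ can be divided into $M\le CKA^{d-1}$ equal cubes such that, for every $S_1\in\mathcal C(K,A)$, the cubes meeting $S_1$ cover at most volume $\omega/2$ of $S_0$.*

Proof: Let $h$ be the diameter of a cube, and define $\zeta$ by $(1+\zeta)^d=1+\omega/4$. If a cluster has inradius $r\ge h/\zeta$, its $h$-neighborhood lies in its dilation by $1+\zeta$ about the center of an inscribed ball. These clusters together contribute at most $\omega/4$.

For the others we use John's (1948) theorem: a convex body contains an ellipsoid whose dilation by $d$ about its center contains the body. A cluster with inradius $r$ therefore fits in a box with one side $2dr$ and the remaining sides $2dAr$. If $r<h/\zeta$, its $h$-neighborhood has volume at most $CA^{d-1}h^d$. These clusters contribute at most $CKA^{d-1}/M$, which is at most $\omega/4$ for a suitable $M$. ■

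**The checks.** Let $\Lambda\ge1$ be a large constant. We report $\widehat D$ if all three of the following hold, and otherwise report nothing.

1. $\Delta>0$ and $\Delta^2\ge\Lambda b_1\Psi$.
2. $N''(\widehat D^c)/\lambda(\widehat D^c)\le b_0+\Delta/4$.
3. Condition (5) holds if $A^{d-1}\le K$, and condition (6) holds otherwise.

For (5), let $Q_1,\dots,Q_M$ be the intersections of $\widehat D$ with the cubes of Lemma 2. The condition is
$$Y=M\sum_{i=1}^M\Big[\big(N''(Q_i)-b_1\lambda(Q_i)\big)^2-N''(Q_i)\Big]\le\frac{(\omega\Delta)^2}{32}. \tag{5}$$
For (6), construct $\mathcal U$ and the trimmed count with accuracy $\omega/2$ and $b=2b_1$. Here $\Psi=K$, so the first check ensures $b\ge K$. The condition is
$$(N'')^-(\widehat D\setminus U)\ge b_1\lambda(\widehat D\setminus U)-\frac{\omega\Delta}8\quad\text{for all }U\in\mathcal U. \tag{6}$$

Proof of Theorem 1(a): *Validity.* Condition on $N'$. Suppose that the first check holds and $\lambda(\widehat D\cap S_0)>\omega$. We show that the remaining checks pass with probability at most $C/\Lambda$.

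If $\nu_0>b_0+\Delta/2$, then $N''(\widehat D^c)$ stochastically dominates a Poisson variable with mean $(b_0+\Delta/2)\lambda(\widehat D^c)$. The second check passes with probability at most $Cb_1/\Delta^2\le C/\Lambda$. We may therefore assume $\nu_0\le b_1-\Delta/2$.

Consider (5). Write $\mu_i=\nu(Q_i)$ and $z_i=\mu_i-b_1\lambda(Q_i)$. Poisson moments give
$$y:=\mathbb EY=M\sum z_i^2,\qquad \mathrm{Var}\,Y=M^2\sum(4\mu_iz_i^2+2\mu_i^2)\le4\sigma y+2\sigma^2, \tag{7}$$
where $\sigma=M(\sum\mu_i^2)^{1/2}\le\sqrt M(b_1+\sqrt y)$. By Lemma 2, the $Q_i$ contained in $S_0$ have total volume at least $\omega/2$. Cauchy–Schwarz then gives $y\ge(\omega\Delta)^2/16$. Since $\sqrt M\le C\Psi$ and $\Delta\le b_1$, we obtain $\sigma/y\le C\Psi b_1/\Delta^2\le C/\Lambda$. Condition (5) requires $Y\le y/2$, which has probability at most $C/\Lambda$.

Consider (6). Take $U^*$ from Lemma 1(i), and put $W=(\widehat D\cap S_0)\setminus U^*$. Then $\lambda(W)\ge\omega/2$, and (6) implies
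$$N''(W)\ge b_1\lambda(W)-\omega\Delta/8\ge\mathbb EN''(W)+\omega\Delta/8 .$$
This has probability at most $Cb_1/\Delta^2\le C/\Lambda$. We fix $\Lambda$ so that these bounds are at most $\alpha$.

*Power.* Let $\nu$ be as in (1). Below, $o_P$ refers to $n\delta^2/(k+\Psi)\to\infty$ with $\eta$ fixed, uniformly over the remaining parameters. Constants $C_v$ depend only on $v$.

We use a standard consequence of Bernstein's inequality. For $J$ Poisson variables with means at most $\mu$, not necessarily independent,
$$\mathbb E\max_{j\le J}|X_j-\mathbb EX_j|\le C\big(\sqrt{\mu\log(2J)}+\log(2J)\big). \tag{8}$$
By (2) and (8), $N'(U)-\nu(U)=o_P(n\delta)$ uniformly on $\mathcal D_k\cup\{S\}$. Thus (4) equals
$$n\delta\Big[\sqrt{\lambda(D)(1-\lambda(D))}\;\varrho(U)+o_P(1)\Big],$$
where $\varrho(U)$ is the correlation of $1_U$ and $1_D$ under $\lambda$. By (2), some candidate has $\varrho\ge1-C_v\eta$. The same holds for $\widehat D$, with a larger $C_v$ and with probability tending to one.

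The covariance of $1_U$ and $1_D$ is at most $\lambda(U\cap D)\lambda(U^c\cap D^c)$. Hence, when $\varrho(U)\ge0$,
$$\varrho(U)^2\le\frac{\lambda(U\cap D)}{\lambda(U)}\cdot\frac{\lambda(U\cap D)}{\lambda(D)}.$$
Both factors are at most one. It follows that, with probability tending to one,
$$\lambda(\widehat D\triangle D)\le C_v\eta,\qquad |b_0-n|+|b_1-n(1+\delta)|\le C_v\eta\,n\delta .$$
On this event,
$$\int_{\widehat D}|\nu-b_1|^j\le C_v\eta\,(n\delta)^j,\qquad j=1,2. \tag{9}$$

For small $\eta$ we have $\Delta\ge n\delta/2$, $b_1\le3n$ and $\nu\le2b_1$, so the first check eventually passes. The left side of the second is at most $b_0+C_v\eta n\delta+o_P(n\delta)$. By (9) and Cauchy–Schwarz, $y\le C_v\eta(n\delta)^2$, so (7) gives $Y\le(C_v\eta+o_P(1))(n\delta)^2$. Finally, Lemma 1(ii) and (9) give, uniformly in $U$,
$$(N'')^-(\widehat D\setminus U)\ge b_1\lambda(\widehat D\setminus U)-(C_v\eta+o_P(1))n\delta.$$
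For a small enough fixed $\eta$, all checks therefore pass with probability tending to one, and $\widehat D$ contains a fraction at least $1-\beta/2$ of $D$. ■

## 5 Indistinguishable Configurations

The obstacle to higher power is that a solid cluster can be imitated by thin clusters that fill almost none of it.

**Theorem 4** *Let $\epsilon\in(0,1)$. There are $c,q,K_0,A_0$, depending only on $d$ and $\epsilon$, with the following property. Let $K\ge K_0$, $A\ge A_0$ and $n\delta^2\le c\Psi_*$, and let $D\subset S$ be an open cube. Then there is a prior on $\mathcal V(K,A)$ such that:*

*(i) each intensity has background $n$, is constant on each cluster, is at most $n(1+q\delta)$, and satisfies $\lambda(S_1)\le\epsilon\lambda(D)$;*

*(ii) the mixture of the corresponding processes is within total variation distance $\epsilon$ of the process with intensity $n(1+\delta1_D)$.*

The proof is in Section 7.3.

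Proof of Theorem 1(b): It suffices to treat $n\delta^2\le c\Psi_*$ and $n\delta^2\le ck$ separately.

We first dispose of bounded $K$ in the first case and bounded $k$ in the second. There $n\delta^2$ is as small as we please. The chi-squared divergence of (1) from the constant intensity $n$ is at most $e^{n\delta^2}-1$. Under the constant intensity, validity forces $\mathbb P(\lambda(B)>0)\le\alpha$. The power bound follows.

Suppose now that $n\delta^2\le c\Psi_*$ and $K$ is large. Apply Theorem 4 with $\epsilon=\beta(1-\gamma)/2$. Under every intensity in the prior, $\lambda(B)>\beta\lambda(D)/2$ implies $\Gamma(B)>\gamma$. So under $n(1+\delta1_D)$ the reported set is this large with probability at most $\alpha+\epsilon$. The power is at most $\alpha+\epsilon+\beta/2\le\alpha+\beta$.

Finally, suppose that $n\delta^2\le ck$ and $k$ is large. We may take $A_0\ge\sqrt d$. Divide $S$ into $J=\lfloor k^{1/d}\rfloor^d$ open cubes, and make each a cluster of intensity $n(1+\delta)$ independently with probability $1/2$. Given the data, the labels remain independent. If $p_i$ is the posterior probability that cube $i$ is null, then $\mathbb E|p_i-\frac12|\le(e^{n\delta^2/J}-1)^{1/2}$. Taking conditional means and variances gives
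$$\mathbb E\big|\lambda(B\cap S_0)-\tfrac12\lambda(B)\big|\le(e^{n\delta^2/J}-1)^{1/2}+J^{-1/2}.$$
The right side can be made arbitrarily small. Since $\gamma<1/2$, validity then implies $\mathbb P(\lambda(B)>\beta v/4)\le\alpha+\beta/4$ under the mixture. The prior probability that $v\le\lambda(S_1)\le1-v$ is arbitrarily close to one. Averaging over these configurations shows that one of them has power at most $\alpha+\beta$. ■

**Remark 3.** The clusters in Theorem 4 may touch along their boundaries. Shrinking each slightly makes their closures disjoint and changes the law of the data arbitrarily little. The lower bound thus persists if touching is forbidden. □

## 6 Examples

The table gives the order of $n\delta^2$ that is necessary and sufficient for high power at the alternatives (1), when $A\ge A_0$.

| Clusters over which control is required | Order of $n\delta^2$ |
|---|---|
| Intervals, $d=1$ | $k+\sqrt K$ |
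| Bounded elongation, any $d$ | $k+\sqrt K$ |
| $d=2$, $A\le K/\log^2(2K)$ | $k+\sqrt{KA}$ |
| $d=2$, all convex sets | between $k+K/\log(2K)$ and $K$ |
| $d\ge3$, $A^{d-1}\le K$ | $k+\sqrt{KA^{d-1}}$ |
| $d\ge3$, all convex sets | $K$ |

With bounded elongation, a method that recovers $k$ flat clusters can be made valid against $k^2$ arbitrary ones at the cost of a constant factor. When $k$ and $\delta$ are fixed, it can be made valid against a number of clusters of order $n^2$, far more than the number of observed points.

Without a bound on elongation, in dimension three or more, nothing of the kind is possible. Certifying one cube then requires the same order of signal as recovering all $K$ clusters.

## 7 Theoretical Background

### 7.1 Proof of Theorem 2

We encode a packing as an independent set in a graph of ellipsoids, and count independent sets by the algorithm of Kleitman and Winston (1982). A planar precedent for disjointness removing a logarithm is the count of crossing-free graphs by Ajtai et al. (1982). In this subsection, constants depend only on $d$ and $\eta$.

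*Step 1: a net.* Ellipsoids are open, $\mathbb B$ is the unit ball, and $tE$ denotes dilation of $E$ about its center. Call $E$ and $E'$ *close* if $\frac12E\subset E'$ and $\frac12E'\subset E$. This relation is affine invariant.

Suppose $E=z+T\mathbb B$ and $E'=z'+T'\mathbb B$ have all semi-axes at least $a$. They are close whenever $|z-z'|+\|T-T'\|\le a/2$. Hence a family of such ellipsoids with $|z|,\|T\|\le R$, no two of them close, has at most $(CR/a)^{d+d^2}$ members.

Among ellipsoids in $S$ with volume in $[d^{-d}w,2w]$, choose a maximal family $\mathcal E$ with no two members close. It is finite. We claim that, for $p=d(d+d^2)$, every $E\in\mathcal E$ and every $t\ge1$,
$$\#\{E'\in\mathcal E:\ \lambda(E\cap E')\ge w/t\}\le Ct^p. \tag{10}$$
Map $E$ affinely to $\mathbb B$. Then $E'$ has volume between $c$ and $C$, and meets $\mathbb B$ in volume at least $c/t$. If its longest semi-axis is $a_1$, its sections orthogonal to that axis have volume at most $C/a_1$. Its intersection with $\mathbb B$ therefore has volume at most $C/a_1$, so $a_1\le Ct$. Its center has norm at most $Ct$, and its shortest semi-axis is at least $ct^{1-d}$. The preceding count gives (10).

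*Step 2: large subfamilies have large degrees.* Join distinct $E,E'\in\mathcal E$ when $\frac12E$ meets $\frac12E'$. Let $X\subset\mathcal E$ and $u=|X|w$. Since $\lambda(S)=1$,
$$\sum_{E,E'\in X}\lambda(\tfrac12E\cap\tfrac12E')\ge\Big(\sum_{E\in X}\lambda(\tfrac12E)\Big)^2\ge cu^2 .$$
For some $E$, the sum over $E'$ is therefore at least $cuw$.

For large $u$, apply (10) with $t=c'u^{1/p}$ and $c'$ small. The ellipsoids counted in (10) contribute at most half of $cuw$. Every other one contributes less than $w/t$. Thus $E$ has at least $cut/2$ neighbors in $X$. With $\kappa=1/(2p)$, we conclude that $X$ has maximum degree at least $u^{1+\kappa}$ whenever $u$ is at least a constant $u_0$.

*Step 3: counting independent sets.* Let $J$ be the least nonnegative integer with $2^J\ge u_0$ and $2^{-J\kappa}\le rw$. Then $1+J\le C\log(e/(rw))$.

Let $\mathcal I$ be an independent set of size at most $r$. Start with $X=\mathcal E$. While $|X|w>2^J$, take a vertex of maximum degree in $X$, breaking ties in a fixed order. If it is not in $\mathcal I$, write 0 and delete it. If it is in $\mathcal I$, write 1 and delete it together with its neighbors.

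Phase $j\ge J$ consists of the steps begun with $2^j<|X|w\le2^{j+1}$. It has at most $2^{j+1}/w$ steps. By Step 2, it writes at most $r_j=2^{1-j\kappa}/w$ ones. Pad its string with zeros to length $\lfloor2^{j+1}/w\rfloor$. The bound $\sum_{i\le a}\binom mi\le(em/a)^a$, valid for real $0<a\le m$, shows that there are at most $(e2^{j(1+\kappa)})^{r_j}$ possible strings.

The strings determine the run, and hence both the vertices marked 1 and the final $X$. All other members of $\mathcal I$ lie in this final set. The logarithm of the number of possible $\mathcal I$ is therefore at most
$$\sum_{j\ge J}r_j(1+2j)+r\log\frac{e2^J}{rw}\le Cr\log\frac e{rw}. \tag{11}$$

*Step 4: covers.* Let $P\subset S$ be open and convex, with volume in $[w,2w)$. Its John ellipsoid is close to some $E\in\mathcal E$, and so
$$\tfrac12E\subset P\subset(2d+1)E .$$
Disjoint sets $P$ thus give distinct, nonadjacent ellipsoids.

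For each $E$, fix affine coordinates in which $E=\mathbb B$. In these coordinates, fix a grid of closed cubes of diameter $\zeta/2$, where $(1+\zeta)^d=1+\eta$. Cover $P$ by the cubes that meet it. Because $\frac12\mathbb B\subset P$, the cover lies in the closure of the dilation of $P$ by $1+\zeta$ about the origin. Its volume is thus at most $(1+\eta)\lambda(P)$. Given $E$, only $C$ covers are possible.

Let $\mathcal U(r,w)$ consist of the unions of covers arising from the packings in the statement, intersected with $S$. Each has volume at most $4rw$, and choosing the covers adds at most $Cr$ to (11). ■

### 7.2 Proof of Lemma 1

(i) Cut the clusters of volume at least $w_0$ into pieces with volumes in $[w_0,2w_0)$. There are at most $K$ pieces. Cover them by $U_0$ using Theorem 2. For $1\le i\le I$, cover the clusters with volumes in $[w_i,2w_i)$ by $U_i$. The union $U^*$ satisfies $\lambda(U^*\setminus S_1)\le\eta$. The remaining clusters form an admissible set $R$ in the definition of $N^-$, which gives the inequality.

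(ii) The set $F\cap U$ is the disjoint union of the increments $(F\cap U_i)\setminus(U_0\cup\dots\cup U_{i-1})$. The $i$th increment has expected count at most $4b2^{-i}$. By Theorem 2, it ranges over at most $\exp(CK(1+i)^2)$ sets. Hence (8) gives
$$\mathbb E\max_{U\in\mathcal U}|(N-\nu)(F\setminus U)|\le\sqrt b+C\sum_{i=0}^I\Big[(1+i)\sqrt{bK2^{-i}}+K(1+i)^2\Big]\le C\sqrt{bK}.$$
The last step uses $(1+I)^3\le C\sqrt{b/K}$. By Markov's inequality, it remains to show that trimming removes at most $CK$ points, with probability at least $1-\epsilon/2$.

Let $s\ge4e$ be an integer, and suppose that an admissible $R$ contains at least $2sK$ points. Cut each of its convex sets by parallel hyperplanes into open pieces holding $s$ points each, leaving fewer than $s$ points unused. This produces at least $K$ disjoint pieces. Each has volume in $[w_i,2w_i)$ for some $i>I$.

Since $\sum_{i>I}K2^{I-i}=K$, some level $i$ has at least $k_i=\lceil K2^{I-i}\rceil$ pieces. Some member of $\mathcal U(k_i,w_i)$ therefore contains at least $sk_i$ points.

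As $k_iw_i\ge4^{-i}$, this family has at most $e^{Cik_i}$ members. Each has expected count at most $4bk_iw_i\le4k_i2^{-i/2}$. By the Poisson tail bound, the probability in question is at most
$$\sum_{i>I}e^{Cik_i}\Big(\frac{4e\,2^{-i/2}}s\Big)^{sk_i}\le\sum_{i>I}\big(e^C2^{-s/2}\big)^{ik_i}.$$
This is at most $\epsilon/2$ when $s$ is a large enough constant. ■

### 7.3 Proof of Theorem 4

We fill $D$ with stacks of thin slabs and redistribute the excess intensity within each slab. We then apply the second moment method (Ingster and Suslina 2003). The slopes of the slabs follow an unpredictable path in the sense of Benjamini, Pemantle and Peres (1998). Lemma 3 is a finite version of a construction of Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths as priors for detecting a trail in a lattice. Here the path lives in the space of slopes, and its small steps keep the slabs from crossing.

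In this subsection, constants depend only on $d$ and $\epsilon$.

**Lemma 3** *For each $m\ge2$ there are random vectors $\theta_1,\dots,\theta_m\in\{0,\dots,2m\}^{d-1}$, with coordinate increments in $\{0,1\}$, and numbers $g_l$, such that*
$$\mathbb P(\theta_j=z)\le m^{1-d},\qquad \mathbb P(\theta_{i+l}=z\mid\theta_1,\dots,\theta_i)\le g_l .$$
*The sum $G=\sum_{l=1}^{m-1}g_l$ is at least 1. It is at most $m$ if $d=1$, at most $C\log^2m$ if $d=2$, and at most $C$ if $d\ge3$.*

Proof: For $d=1$ take $g_l=1$. Otherwise, construct the coordinates independently. Let $H=\lfloor\log_2m\rfloor$. Put $a_h=1/(H+1)$ if $d=2$, and $a_h=\frac12(h+1)^{-2}$ if $d\ge3$. With independent uniform variables $V,V_{h,i}$ on $[0,1]$, define one coordinate of $\theta_j$ by
$$\Big\lfloor mV+\sum_{t=0}^{j-1}\sum_{h=0}^Ha_hV_{h,\lfloor t/2^h\rfloor}\Big\rfloor .$$
Since $\sum a_h\le1$, the increments and range are as stated. The term $mV$ gives the first bound.

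Take $g_1=1$. If $2^{h+1}\le l<2^{h+2}$, the times $i,\dots,i+l-1$ contain a full dyadic interval of length $2^h$. Its variable does not enter $\theta_1,\dots,\theta_i$, and it contributes an independent uniform term on $[0,a_h2^h]$. We may thus take $g_l=(a_h2^h)^{1-d}$. Summing over $l$ proves the claim. ■

*Step 1: a random profile.* Choose a small $\rho>0$ and large integers $q>d$ and $m_0$ so that
$$(2d+1)\rho+3/m_0+d/q\le\epsilon. \tag{12}$$
Divide $(0,1-\rho)$ into $q$ equal intervals. Consider the nonnegative step functions on this partition whose moments of orders $0,\dots,d-1$ agree with those of the constant 1. They are bounded by $q$ and form a polytope. Since there are $d$ equality constraints, each vertex has at most $d$ nonzero steps.

The constant 1 is an average of vertices. Hence there is a random vertex $1+\varphi$ with $\mathbb E\varphi=0$. Extend $\varphi$ by zero to $\mathbb R$. Write $\varphi=\sum_a\xi_ae_a$, where $(e_a)$ is an orthonormal basis of the step functions whose moments of orders $0,\dots,d-1$ vanish. Then $\mathbb E\xi=0$ and $|\xi|\le q$. Hoeffding's lemma gives
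$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{q^2|u|^2/2}\quad\text{for all }u. \tag{13}$$

*Step 2: the prior.* Divide $D$ into $L$ equal cubes, called blocks, and let $m\ge m_0$. The construction is independent across blocks. Rescale a block to $(0,1)^{d-1}\times(0,m)$, with coordinates $(x,y)$. Put $m'=\lfloor(1-2d\rho)m\rfloor-2$. Draw $\theta$ from Lemma 3 and independent copies $\varphi_j$ of $\varphi$, and set
$$f(x,y)=\sum_{j=1}^{m'}\varphi_j\big(y-j-\rho\langle\theta_j,x\rangle\big).$$
The $j$th term is supported on a slab of vertical thickness $1-\rho$. Consecutive slabs are at vertical distance at least $\rho$. All slabs stay at vertical distance at least 1 from the top and bottom of the block.

The hyperplanes bounding the steps cut the block into at most $(q+1)m$ open convex layers, on each of which $f$ is constant. Rescaled to a unit cube, each layer has vertical thickness at least $c/m$ everywhere, and its faces have bounded slopes. Its elongation is therefore at most $C_2m$, for a constant $C_2$.

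Declare the layers with $1+f>0$ to be clusters, with intensity $n(1+\delta(1+f))$. Elsewhere let the intensity be $n$. The slabs fill a fraction at least $1-(2d+1)\rho-3/m$ of each block, and the clusters fill a fraction at most $d/q$ of each slab. Property (i) follows from (12).

It remains to fix $m$ and $L$. For $d=1$ take $m=m_0$. For $d\ge2$ take
$$m=\lfloor c_1\min(A,K^{1/(d-1)})\rfloor,$$
with $c_1$ so small that $C_2m\le A$ and $(q+1)m\le K$. Large $A_0$ and $K_0$ ensure that $m\ge m_0$, and that these two inequalities also hold for $d=1$. Let $L$ be the largest $d$th power not exceeding $K/((q+1)m)$. The intensity then belongs to $\mathcal V(K,A)$, and
$$Lm\ge cK,\qquad Lm^d\ge c\Psi^2. \tag{14}$$

*Step 3: averaging over profiles.* The likelihood ratios of Poisson intensities $\nu_1,\nu_2$ with respect to $\nu$ have expected product $\exp\int(\nu_1-\nu)(\nu_2-\nu)/\nu$. The chi-squared divergence of our mixture from $n(1+\delta1_D)$ therefore satisfies
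$$1+\chi^2=\big(\mathbb Ee^{\tau\langle f,f'\rangle}\big)^L,\qquad \tau=\frac{n\delta^2\lambda(D)}{(1+\delta)Lm}. \tag{15}$$
Here $f'$ is an independent copy of $f$, and the inner product is taken in the rescaled block.

Put $\psi_{j,z,a}(x,y)=e_a(y-j-\rho\langle z,x\rangle)$. Given $\theta$ and $\theta'$, each of the systems $(\psi_{j,\theta_j,a})$ and $(\psi_{j,\theta'_j,a})$ is orthonormal. Their matrix $T$ of cross inner products has singular values $s_i\le1$.

Applying (13) twice bounds the conditional expectation by the one in which both coefficient vectors are $q$ times independent standard Gaussian vectors. If $t=q^4\tau^2\le1/2$, this gives
$$\mathbb E\big[e^{\tau\langle f,f'\rangle}\mid\theta,\theta'\big]\le\prod_i(1-ts_i^2)^{-1/2}\le e^{t\|T\|_F^2}. \tag{16}$$
For fixed $\theta'$, we have $\|T\|_F^2=\sum_jW_j(\theta_j)$, where
$$W_j(z)=\sum_{j',a,a'}\langle\psi_{j,z,a},\psi_{j',\theta'_{j'},a'}\rangle^2 .$$

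*Step 4: different slopes are nearly orthogonal.* We claim that, for every $j$ and $\theta'$,
$$\sum_zW_j(z)\le C_1. \tag{17}$$
Let $R(u)=\int e_a(y)e_{a'}(y+u)\,dy$. This function is bounded and supported in $[-1,1]$, and its moments of orders $0,\dots,d-1$ vanish. Its first $d-1$ iterated integrals from $-\infty$ are therefore also bounded and supported in $[-1,1]$.

With $l=j-j'$ and $h=z-\theta'_{j'}$, the inner product in $W_j(z)$ equals
$$\Phi(l,h)=\int_{(0,1)^{d-1}}R(l+\rho\langle h,x\rangle)\,dx .$$
Integrate in each coordinate with $h_i\ne0$. The result is $\prod_{h_i\ne0}(\rho h_i)^{-1}$ times a signed sum of at most $2^{d-1}$ values of an iterated integral of $R$. These values are taken at points $l+\rho\langle h,x\rangle$ with $x\in\{0,1\}^{d-1}$. For fixed $h$, each is nonzero for at most three integers $l$. Consequently
$$\sum_{l\in\mathbb Z}\ \sum_{h\in\mathbb Z^{d-1}}\Phi(l,h)^2\le C\sum_{h\in\mathbb Z^{d-1}}\ \prod_i\max(1,|h_i|)^{-2}\le C .$$
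For fixed $j$, the map $(j',z)\mapsto(l,h)$ is injective. Summing over $a$ and $a'$ proves (17).

*Step 5: averaging over slopes.* Keep $\theta'$ fixed. By Lemma 3 and (17),
$$\mathbb E\sum_jW_j(\theta_j)\le C_1m^{2-d},\qquad \mathbb E\Big[\sum_{j>i}W_j(\theta_j)\ \Big|\ \theta_1,\dots,\theta_i\Big]\le C_1G .$$
Suppose $4tC_1G\le1$. Then $tW_j\le1$, so $e^{tW_j}\le1+2tW_j$. As in Khasminskii's lemma, expand the product of these bounds over increasing sequences of indices, and sum out the last index repeatedly. This yields
$$\mathbb Ee^{t\|T\|_F^2}\le1+2tC_1m^{2-d}\sum_{r\ge0}(2tC_1G)^r\le1+4tC_1m^{2-d}.$$
Together with (14)–(16), this gives
$$1+\chi^2\le\exp\Big(\frac{C(n\delta^2)^2}{Lm^d}\Big)\le\exp\Big(\frac{C(n\delta^2)^2}{\Psi^2}\Big).$$

By (14), both conditions on $t$ hold if $n\delta^2\le cK/\sqrt G$. For $d\ne2$, $G$ is bounded and $\Psi\le K$. For $d=2$, $\sqrt G\le C\log(2K)$. In either case the conditions follow from $n\delta^2\le c\Psi_*$. Total variation is at most $\sqrt{\chi^2}/2$, so a small enough $c$ gives (ii). ■

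## 8 Discussion

For convex clusters, false discovery control does not require separation. A bound on the number of clusters suffices, and the cost of that bound depends on how thin the clusters may be.

The procedures here search exponentially large families, and we have not optimized their constants. They establish what is statistically possible. Fast procedures with the same rates remain to be found.

In the plane, the cost of unrestricted convex shapes lies between $K/\log K$ and $K$, and we have not determined its exact order. The loss comes from the sum $G$ in Lemma 3, which grows when there is only one slope to vary.

Finally, the rate in Theorem 1(a) is proved for flat clusters of a common height, although validity holds for arbitrary cluster intensities. Theorem 3 gives power against arbitrary profiles at order $K$ when the background is known. It would be useful to know how much variation within clusters is compatible with the smaller order $k+\Psi$.
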